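# Geodesic nearest neighbor regression in time independent of $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic kNN regression predicts the response at each vertex of a weighted graph by averaging its $k$ nearest labeled vertices. On sparse graphs the fastest known algorithm costs as much as $k$ runs of Dijkstra's algorithm, and minimax optimality requires $k$ to be a power of the number of labels. We ask whether the accuracy of the method can be had without this factor of $k$.

For every graph, every labeled set and every $k$, we construct a randomized linear smoother that runs in time $\tilde O(|E|/\epsilon^2)$. Averaged over the vertices, its variance is at most $1+\epsilon$ times that of geodesic kNN. It also reproduces the bias of geodesic kNN, up to a mean squared error of $\epsilon$ times the local variance of the regression function. No assumption on dimension, sampling or smoothness is needed. For Lipschitz regression on an unknown manifold, this gives $1+o(1)$ times the risk of geodesic kNN in near-linear time. Conversely, under the orthogonal vectors hypothesis, the local variance term cannot be removed and the dependence on $1/\epsilon$ must be polynomial.

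## 1 Introduction

A simple way to use unlabeled data is to join nearby points into a graph and apply a nearest neighbor rule with shortest-path distances. Moscovich, Jaffe and Nadler (2017) analyzed this method, which they called *geodesic kNN regression*. For a Lipschitz function on an unknown $d$-dimensional manifold, with $n$ labels and enough unlabeled points, they showed that it attains the minimax rate $n^{-2/(2+d)}$. They, and independently Har-Peled (2016), also showed how to find the $k$ nearest labeled neighbors of all $N$ vertices at once. With Har-Peled's priority queues this takes time $O(k\Lambda)$, where
$$\Lambda:=|E|+N\log N$$
is the cost of one run of Dijkstra's algorithm.

The algorithm is fast when $k$ is small, but the minimax rate needs $k\asymp n^{2/(2+d)}$. On a surface this amounts to $\sqrt n$ shortest-path computations. Any method that lists the neighbors must pay the factor $k$. A regressor, however, only outputs $N$ numbers. This suggests two questions: (i) is the factor $k$ needed to compute the geodesic kNN estimates? and (ii) is it needed to match their statistical accuracy?

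Two lines of earlier work bear on the second question. The first is graph sketching. Cohen (1997) showed how to draw a random element from every ball of a graph in near-linear time, and Cohen and Kaplan (2004) developed algorithms of this kind for neighborhood sums and averages. For regression, sampling alone gains nothing. An average of $t$ sampled responses has variance at least $\sigma^2/t$, so matching kNN takes $t\ge k$.

The second line replaces kNN by a cheaper rule, based on prototypes (Kpotufe and Verma, 2017; Györfi and Weiss, 2021; Bettinger et al., 2026) or hashing (Efremenko et al., 2020). Closest to our work, Xue and Kpotufe (2018) relabel a small subsample by its kNN estimates and then apply 1-NN. They recover the kNN rate up to logarithms, under dimension and Hölder conditions. In their bound, the extra bias from $m$ prototypes is of order $m^{-1/d}$ for Lipschitz functions, so halving it takes $2^d$ times as many prototypes. These results give consistency or rates under a sampling model. They do not compare the cheaper rule with kNN on a given graph, where relabeling can fail completely (Remark 2).

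We prove such a comparison, with leading constant one, on every weighted graph. The running time is $\Lambda$ times a polylogarithmic factor, whatever the value of $k$. To our knowledge, no previous method had this guarantee in time sublinear in $k$. The first question has the opposite answer: under the orthogonal vectors hypothesis, the factor $k$ is essentially necessary for the exact estimates.

Our regressor first denoises the labels by repeatedly fitting their residuals on random partitions. It then averages a few denoised labels sampled from each neighborhood. Several ingredients are borrowed. The partitions are of the type introduced by Calinescu et al. (2001), and we compute them by Cohen's method. Refitting residuals is $L_2$ boosting (Bühlmann and Yu, 2003), which Cai et al. (2020) applied to random Euclidean histograms. The energy argument follows Frieze and Kannan (1999). What is new is a comparison between these partitions and the kNN operator that needs no geometry (Lemma 1), and a way of using it that preserves the leading constant of the variance.

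Section 2 describes the regressor and Section 3 proves the main result. Section 4 treats the running time and the lower bound. Section 5 applies the result to unknown manifolds and to Nadaraya–Watson regression.

## 2 Geodesic regression with random partitions

Let $G=(V,E,w)$ be a connected undirected graph with $N\ge2$ vertices, non-negative weights and shortest-path distance $d_G$. We identify the labeled vertices $\mathcal L\subseteq V$ with $1,\dots,n$ and call them *labels*. Seen from a vertex $v$, the labels $s$ are ordered lexicographically by $(d_G(v,s),s)$. The first $k$ of them form $\mathrm{kNN}(v)$.

A *ball system* assigns to each vertex a threshold $(r_v,i_v)$ such that
$$S_v:=\{s\in\mathcal L:\ (d_G(v,s),s)\le(r_v,i_v)\}$$
is nonempty. We write $k_v=|S_v|$. The sets $S_v$ are never listed. We access them through two operations.

- In a *forward race*, each label draws an independent $\mathrm{Exp}(1)$ time. Each vertex $v$ learns the earliest label in $S_v$ and its time.
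- In a *backward race* with rates $\lambda_v\in[1/N,1]$, each vertex draws an independent $\mathrm{Exp}(\lambda_v)$ time. Each label $s$ learns the earliest vertex $\rho(s)$ whose ball contains $s$, if there is one, and its time.

Each race takes expected time $O(\Lambda\log N)$, by Lemma 4 below.

Given $\epsilon,\delta\in(0,1]$, put $\Gamma=8(1+\log_2N)(1+\log N)$ and
$$t_1=\lceil6\log(8N^4)\rceil,\quad \nu=\Big\lceil\log\frac{192}\epsilon\Big\rceil,\quad T=\Big\lceil\frac{96\nu}\epsilon\Big\rceil,\quad b=\Big\lceil\frac2\delta\Big\rceil,\quad t=\Big\lceil\frac{32T\Gamma}\delta\Big\rceil. \tag{1}$$
For a ball system and responses $y\in\mathbb R^{\mathcal L}$, the regressor is computed as follows.

1. **Ball sizes.** Run $t_1$ forward races. Let $\lambda_v$ be the mean winning time at $v$, clipped to $[1/N,1]$. This estimates $1/k_v$. All backward races use these rates.

2. **Loads.** The *load* of a label is $\ell_s:=\sum_{v:\,s\in S_v}\lambda_v$. Run $t_1$ backward races and discard the labels that lie in no ball. For each remaining $s$, take the reciprocal of its mean winning time, clip it to $[1/N,N]$, and round it down to a power of two. The result $a_s$ is the *level* of $s$.

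3. **Denoising.** A backward race partitions the labels into the cells
$$C_{v,a}:=\{s:\ \rho(s)=v,\ a_s=a\}.$$
Let $\Pi$ be the matrix that replaces each entry of a vector by its mean over the cell. From independent copies $\Pi_1,\dots,\Pi_T$ define
$$B_i:=(I-\Pi_i)\cdots(I-\Pi_1),\qquad B:=\frac1T\sum_{i=1}^TB_i .$$
Let $\bar B$ be the mean of $b$ independent copies of $B$. The denoised responses are $g:=y-\bar By$.

4. **Prediction.** Run $t$ forward races. Let $\hat f(v)$ be the mean of $g$ over the $t$ winners at $v$.

For kNN the thresholds are not given. Here, with $\eta=\epsilon/12$ and $t_0=\lceil4\eta^{-2}\log(4N^4)\rceil$, we use the exact algorithm if $k\le2t_0$. Otherwise we perform the following step, and then run Steps 1–4 with both accuracy parameters equal to $\eta$.

0. **Thresholds.** Sample each label independently with probability $t_0/((1-\eta)k)$. Use the exact algorithm to find the $t_0$-th nearest sampled label $i_v$ of every vertex, and set $r_v=d_G(v,i_v)$. If fewer than $t_0$ labels were sampled, declare failure and output the mean of all the responses.

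Steps 0–2 do not involve the responses. We call them the *preprocessing*.

The levels are there because a general graph may have labels that lie in far more neighborhoods than others. In Euclidean space this is controlled by Stone's lemma; see Györfi et al. (2026) for the situation in metric spaces. We will need to bound the bias in a norm weighted by the loads, and the noise in the unweighted norm. Splitting the cells by level makes $\Pi$ an orthogonal projection in both.

## 3 Statistical analysis on a general graph

### 3.1 Notation and prerequisites

We observe $y_s=f(s)+\xi_s$, where $f:V\to\mathbb R$ is arbitrary. The noise variables are uncorrelated, have mean zero and variance $\sigma^2$, and are independent of the algorithm's random choices.

We write $\operatorname{avg}_v=\frac1N\sum_{v\in V}$ and $\|u\|^2=\operatorname{avg}_vu(v)^2$. For a vector $x$ indexed by labels, $|x|$ is its Euclidean norm, and $\operatorname{Var}_S(x)$ is the variance of $x_s$ for a uniform $s\in S$. Matrices act on $f$ through its restriction to the labels. For a ball system, let
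$$(Px)(v):=\frac1{k_v}\sum_{s\in S_v}x_s,\qquad \Omega(x):=\operatorname{avg}_v\operatorname{Var}_{S_v}(x).$$
We call $\Omega(f)$ the *local variance* of $f$. When $S_v=\mathrm{kNN}(v)$ we write $P_k$ and $\Omega_k$, so that geodesic kNN is $P_ky$.

Our regressor has the form $\hat f=Wy$, for a random matrix $W$ with rows $W_v$. The risk of any such smoother is
$$\mathcal R(W):=\mathbb E\|Wy-f\|^2=\mathbb E\|Wf-f\|^2+\sigma^2\operatorname{avg}_v\mathbb E|W_v|^2. \tag{2}$$
In particular, $\mathcal R(P_k)=\|P_kf-f\|^2+\sigma^2/k$.

We say that Step 0 *succeeds* if it does not declare failure and
$$(1-2\eta)k\le k_v\le k\quad\text{for all }v. \tag{3}$$
Steps 1–2 *succeed* if, for all vertices and all retained labels,
$$\frac1{2k_v}\le\lambda_v\le\frac2{k_v},\qquad \frac{\ell_s}4\le a_s\le2\ell_s. \tag{4}$$
By Lemma A.1 in the supplement, each of these fails with probability at most $N^{-3}/2$. Throughout the statistical analysis we fix a successful outcome of the preprocessing. Expectations are over Steps 3–4 and the noise.

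On the retained labels, define $\|x\|_a^2:=\frac1N\sum_sa_sx_s^2$. By (4), $\sum_{v:\,s\in S_v}1/k_v\le2\ell_s\le8a_s$. Hence, with $x^2$ denoting the entrywise square,
$$\Omega(x)\le\operatorname{avg}_v(Px^2)(v)\le8\|x\|_a^2. \tag{5}$$
Since the level is constant on each cell, $\Pi$ is an orthogonal projection for both $|\cdot|$ and $\|\cdot\|_a$. Thus $B_i$, $B$ and $\bar B$ are contractions in both norms.

### 3.2 Main result

**Theorem 1.** *Let $1\le k\le n$ and $\epsilon\in(0,1]$. The regressor of Section 2 is computed at all vertices in expected time*
$$O\big(\epsilon^{-2}\log(2/\epsilon)\,\Lambda\log^3N\big).$$
*Its preprocessing succeeds with probability at least $1-N^{-3}$. In that case, for every $f$,*
$$\mathbb E\|Wf-P_kf\|^2\le\epsilon\,\Omega_k(f),\qquad \operatorname{avg}_v\Big(\mathbb E|W_v|^2-\frac1k\Big)_+\le\frac\epsilon k. \tag{6}$$
*Consequently, for every $f$ and $\sigma$,*
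$$\mathcal R(W)\le\Big(\|P_kf-f\|+\sqrt{\epsilon\,\Omega_k(f)}\Big)^2+(1+\epsilon)\frac{\sigma^2}k. \tag{7}$$

We deduce this from a statement about arbitrary ball systems.

**Theorem 2.** *For any ball system and $\epsilon,\delta\in(0,1]$, Steps 1–4 take expected time $O\big((\epsilon\delta)^{-1}\log(2/\epsilon)\,\Lambda\log^3N\big)$. If (4) holds, then for every $f$,*
$$\mathbb E\|Wf-Pf\|^2\le\epsilon\,\Omega(f),\qquad \operatorname{avg}_v\Big(\mathbb E|W_v|^2-\frac1{k_v}\Big)_+\le\delta\operatorname{avg}_v\frac1{k_v}.$$

*Proof of Theorem 1.* If $k\le2t_0$, then $W=P_k$ is computed in time $O(t_0\Lambda)$ and there is nothing more to prove. Otherwise Step 0 costs $O(t_0\Lambda)$, so the running time follows from Theorem 2. The success probability follows from Lemma A.1.

By (3), $S_v\subseteq\mathrm{kNN}(v)$, and the ratio $\pi=k_v/k$ satisfies $\pi\ge1-2\eta\ge1/2$. Split $\mathrm{kNN}(v)$ into $S_v$ and its complement. The within-group and between-group terms in the law of total variance give, respectively,
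$$\pi\operatorname{Var}_{S_v}(f)\le\operatorname{Var}_{\mathrm{kNN}(v)}(f),\qquad \pi\big(Pf(v)-P_kf(v)\big)^2\le(1-\pi)\operatorname{Var}_{\mathrm{kNN}(v)}(f).$$
Hence $\Omega(f)\le2\Omega_k(f)$ and $\|Pf-P_kf\|^2\le4\eta\,\Omega_k(f)$. By Theorem 2,
$$\mathbb E\|Wf-P_kf\|^2\le2\,\mathbb E\|Wf-Pf\|^2+2\|Pf-P_kf\|^2\le12\eta\,\Omega_k(f).$$
Moreover, $1/k_v-1/k\le4\eta/k$ and $1/k_v\le2/k$, so the second quantity in (6) is at most $6\eta/k$. This proves (6). The bound (7) follows from (2) and the triangle inequality in $L^2$. ∎

*Proof of Theorem 2.* The algorithm uses $2t_1+bT+t$ races, and applying a matrix $\Pi$ takes linear time. The running time thus follows from (1) and Lemma 4.

Write $W=M(I-\bar B)$, where $M$ is the sampling matrix of Step 4. At each vertex the $t$ winners are independent and uniform in $S_v$. So for any fixed vector $x$ and number $c$,
$$\mathbb E\big((Mx)(v)-c\big)^2=\big((Px)(v)-c\big)^2+\tfrac1t\operatorname{Var}_{S_v}(x). \tag{8}$$
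We do not need independence between different vertices.

Condition on $\bar B$ and apply (8) with $x=f-\bar Bf$ and $c=(Pf)(v)$. This gives
$$\mathbb E\|Wf-Pf\|^2=\mathbb E\|P\bar Bf\|^2+\tfrac1t\,\mathbb E\,\Omega(f-\bar Bf).$$
By (5), $\Omega(f-\bar Bf)\le2\Omega(f)+16\|\bar Bf\|_a^2$. Lemma 2 below then yields
$$\mathbb E\|Wf-Pf\|^2\le\Big(\frac{32\nu}T+64e^{-\nu}+\frac{66}t\Big)\Omega(f).$$
By (1), each of the three terms in parentheses is at most $\epsilon/3$.

For the variance, let $\zeta$ be an independent standard Gaussian vector, so that $\mathbb E|W_v|^2=\mathbb E(W\zeta)(v)^2$. Apply (8) with $x=(I-\bar B)\zeta$ and $c=0$. Row $v$ of $P$ has squared norm $1/k_v$, so the first bound of Lemma 3 gives
$$\mathbb E|W_v|^2-\frac1{k_v}\le\frac1{bk_v}+\frac1t\,\mathbb E\operatorname{Var}_{S_v}\big((I-\bar B)\zeta\big).$$
The right side is non-negative. By (5) and the second bound of Lemma 3, its average over $v$ is at most
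$$\Big(\frac1b+\frac{16T\Gamma}t\Big)\operatorname{avg}_v\frac1{k_v}\le\delta\operatorname{avg}_v\frac1{k_v}. \qquad ∎$$

*Remark 1.* By Markov's inequality, at all but $2\sqrt\epsilon N$ vertices we have both $\mathbb E|W_v|^2\le(1+\sqrt\epsilon)/k$ and $\mathbb E(Wf-P_kf)(v)^2\le\sqrt\epsilon\,\Omega_k(f)$. We do not claim such a bound at every vertex.

*Remark 2.* One cannot obtain (7) by denoising with kNN itself. Take a complete bipartite graph on two sets $\mathcal L_0,\mathcal L_1$ of $k$ labels each. Join one unlabeled vertex to all of $\mathcal L_0$, and attach all remaining vertices to it as leaves. Use unit weights, and let $f$ be the indicator of $\mathcal L_1$. Then $\|P_kf-f\|^2\le2k/N$ and $\Omega_k(f)\le2/N$, so the bound (7) tends to $(1+\epsilon)\sigma^2/k$ as $N\to\infty$. But $P_kf=1-1/k$ on $\mathcal L_0$. A leaf that copies a relabeled response from $\mathcal L_0$ therefore has bias $1-1/k$.

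It remains to prove the lemmas. The first says that a single partition fits $f$ up to its local variance, detects every vector with large ball averages, and retains little noise.

**Lemma 1.** *For every $f$, every fixed vector $x$ and every integer $\nu\ge1$:*

1. $\mathbb E\|(I-\Pi)f\|_a^2\le4\,\Omega(f)$;
2. $\|Px\|^2\le8\nu\,\mathbb E\|\Pi x\|_a^2+16e^{-\nu}\|x\|_a^2$;
3. $\mathbb E\,\frac1N\sum_sa_s\Pi_{ss}\le\Gamma\operatorname{avg}_v(1/k_v)$.

*Proof.* **Part 1.** The function $s\mapsto(Pf)(\rho(s))$ is constant on cells, so it is no closer to $f$ than $\Pi f$ is. For $s\in S_v$ we have $\Pr[\rho(s)=v]=\lambda_v/\ell_s$. Therefore
$$\mathbb E\|(I-\Pi)f\|_a^2\le\operatorname{avg}_v\sum_{s\in S_v}\frac{a_s\lambda_v}{\ell_s}\big(f(s)-(Pf)(v)\big)^2.$$
By (4), $a_s\lambda_v/\ell_s\le4/k_v$, which proves the claim.

**Part 2.** Fix $v$ and a level $a$ for which $S_{v,a}:=\{s\in S_v:a_s=a\}$ is nonempty. Let $Z_{v,a}=\sum_{s\in C_{v,a}}x_s$. Given that $v$ draws the time $\tau$, a label $s\in S_v$ has $\rho(s)=v$ with probability $e^{-\tau(\ell_s-\lambda_v)}$. Jensen's inequality, applied conditionally on $\tau$, gives
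$$\mathbb EZ_{v,a}^2\ge\int_0^\infty\lambda_ve^{-\lambda_v\tau}\Big(\sum_{s\in S_{v,a}}x_se^{-\tau(\ell_s-\lambda_v)}\Big)^2d\tau=\lambda_v\sum_{s,s'\in S_{v,a}}\frac{x_sx_{s'}}{z_s+z_{s'}}, \tag{9}$$
where $z_s=\ell_s-\lambda_v/2$.

We must extract the unweighted sum of the $x_s$ from this quadratic form. Since $\lambda_v\le\ell_s$, (4) shows that $z_s\in[a/4,4a]$. Hence $q_s:=(z_s-a)/(z_s+a)$ satisfies $|q_s|\le3/5$. From
$$1-q_s=\frac{2a}{z_s+a},\qquad 1-q_sq_{s'}=\frac{2a(z_s+z_{s'})}{(z_s+a)(z_{s'}+a)}$$
we obtain
$$\frac{2a}{z_s+z_{s'}}=\frac{(1-q_s)(1-q_{s'})}{1-q_sq_{s'}}=\sum_{j\ge0}(1-q_s)q_s^j\,(1-q_{s'})q_{s'}^j .$$
This writes the right side of (9) as a sum of squares. Keeping the first $\nu$ squares and applying Cauchy–Schwarz,
$$a\,\mathbb EZ_{v,a}^2\ge\frac{\lambda_v}2\sum_{j=0}^{\nu-1}\Big(\sum_{s\in S_{v,a}}x_s(1-q_s)q_s^j\Big)^2\ge\frac{\lambda_v}{2\nu}\Big(\sum_{s\in S_{v,a}}x_s(1-q_s^\nu)\Big)^2. \tag{10}$$

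For the fixed vertex $v$, this defines $q_s$ for every $s\in S_v$. Put $u(v)=k_v^{-1}\sum_{s\in S_v}x_s(1-q_s^\nu)$. A nonempty cell contributes $aZ_{v,a}^2/(N|C_{v,a}|)$ to $\|\Pi x\|_a^2$, and $|C_{v,a}|\le|S_{v,a}|$. We now use (10), Cauchy–Schwarz with $\sum_a|S_{v,a}|=k_v$, and (4):
$$\mathbb E\|\Pi x\|_a^2\ge\operatorname{avg}_v\sum_a\frac{a\,\mathbb EZ_{v,a}^2}{|S_{v,a}|}\ge\operatorname{avg}_v\frac{\lambda_vk_v}{2\nu}u(v)^2\ge\frac{\|u\|^2}{4\nu}.$$
On the other hand, $(Px-u)(v)^2\le(9/25)^\nu(Px^2)(v)$. Since $9/25<1/e$, (5) gives $\|Px-u\|^2\le8e^{-\nu}\|x\|_a^2$. The claim follows from $\|Px\|^2\le2\|u\|^2+2\|Px-u\|^2$.

**Part 3.** Each nonempty cell $C_{v,a}$ contributes exactly $a$ to $\sum_sa_s\Pi_{ss}$. Condition on the time drawn by $v$ and take a union bound over $s\in S_{v,a}$. Since $\ell_s\ge a/2$ for these labels,
$$\Pr[C_{v,a}\ne\emptyset]\le\lambda_v\int_0^\infty\min\{1,Ne^{-\tau a/2}\}\,d\tau=\frac{2\lambda_v(1+\log N)}a .$$
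There are at most $2(1+\log_2N)$ levels, and $\lambda_v\le2/k_v$. Summing over $v$ and $a$ completes the proof. ∎

The next lemma shows that the part of $f$ removed in Step 3 almost cancels within the balls, even though it need not be small.

**Lemma 2.** *For every $f$,*
$$\mathbb E\|\bar Bf\|_a^2\le4\,\Omega(f),\qquad \mathbb E\|P\bar Bf\|^2\le\Big(\frac{32\nu}T+64e^{-\nu}\Big)\Omega(f).$$

*Proof.* Let $x^{(i)}=B_if$, and introduce one more independent partition $\Pi_{T+1}$. By Pythagoras,
$$\|x^{(i+1)}\|_a^2=\|x^{(i)}\|_a^2-\|\Pi_{i+1}x^{(i)}\|_a^2 .$$
Part 1 of Lemma 1 bounds $\mathbb E\|x^{(1)}\|_a^2$. It follows that
$$\mathbb E\|x^{(i)}\|_a^2\le4\,\Omega(f)\ \text{ for all }i\ge1,\qquad \sum_{i=1}^T\mathbb E\|\Pi_{i+1}x^{(i)}\|_a^2\le4\,\Omega(f).$$
Since $\Pi_{i+1}$ is independent of $x^{(i)}$, Part 2 of Lemma 1 applies conditionally on $x^{(i)}$. It gives
$$\frac1T\sum_{i=1}^T\mathbb E\|Px^{(i)}\|^2\le\Big(\frac{32\nu}T+64e^{-\nu}\Big)\Omega(f).$$
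Both claims now follow by convexity of squared norms. ∎

**Lemma 3.** *For every fixed vector $p$, and for an independent standard Gaussian vector $\zeta$,*
$$\mathbb E|(I-\bar B)^\top p|^2\le\Big(1+\frac1b\Big)|p|^2,\qquad \mathbb E\|(I-\bar B)\zeta\|_a^2\le2T\Gamma\operatorname{avg}_v\frac1{k_v}.$$

*Proof.* The matrix $H=\mathbb E\Pi$ is symmetric, with eigenvalues in $[0,1]$. By independence,
$$F:=I-\mathbb EB=\frac1T\sum_{i=1}^T\big(I-(I-H)^i\big).$$
Thus $F$ is symmetric, with $0\preceq F\preceq I$ and $F\preceq TH$. Since $\bar B$ averages $b$ independent contractions,
$$\mathbb E|(I-\bar B)^\top p|^2=|Fp|^2+\frac1b\,\mathbb E|(B-\mathbb EB)^\top p|^2\le|p|^2+\frac1b|p|^2 .$$

For the second claim, each row of the contraction $\bar B$ has norm at most one. Hence row $s$ of $I-\bar B$ has squared norm at most $2(1-\bar B_{ss})$. The expectation of this bound is $2F_{ss}\le2TH_{ss}$. Multiply by $a_s/N$, sum over $s$, and apply Part 3 of Lemma 1. ∎

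*Remark 3.* Lemmas 1–3 do not use the graph. The statistical part of Theorem 2 holds for any family of $N$ nonempty subsets of $n\le N$ labels. The graph is needed only to run the races quickly.

## 4 Computation of the regressor

Both races can be run with the least-element algorithm of Cohen (1997). Buchnik and Cohen (2016) used related sketches for reverse nearest neighbors. We include a proof because our balls have different radii and the clocks have different rates. Arithmetic on real numbers and drawing a random variable are assumed to have unit cost. In the exact algorithm, used in Step 0, ties are handled by comparing pairs (distance, label).

**Lemma 4.** *For any ball system, a forward or backward race takes expected time $O(\Lambda\log N)$.*

*Proof.* Call the objects that draw times *sources*, and give each source a key at every vertex. Keys are compared lexicographically.

- In a forward race, label $s$ has key $\kappa_s(u)=(d_G(s,u),s)$. Then $s\in S_v$ if and only if $\kappa_s(v)\le(r_v,i_v)$.
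- In a backward race, vertex $v$ has key $\kappa_v(u)=(d_G(v,u)-r_v,-i_v)$. Then $s\in S_v$ if and only if $\kappa_v(s)\le(0,-s)$.

In both cases a target $u$ seeks the earliest source whose key is at most a threshold that depends only on $u$. That source is a *record* at $u$, meaning that its key is strictly smaller than the keys of all earlier sources. So it suffices to find all records.

Process the sources in order of time, and store at each vertex the smallest key seen so far. From the current source $j$, run Dijkstra's algorithm, but insert a vertex only when its tentative key is below the stored one. Then $j$ is a record at every inserted vertex.

Conversely, let $u'$ lie on a shortest path from $j$ to $u$. If an earlier source $j'$ has $\kappa_{j'}(u')\le\kappa_j(u')$, then
$$\kappa_{j'}(u)\le\kappa_{j'}(u')+(d_G(u',u),0)\le\kappa_j(u).$$
Hence a record at $u$ is a record along the whole path, and the search reaches $u$ with the correct key. With a Fibonacci heap, each record at $u$ costs $O(\deg u+\log N)$.

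To count records, sort the sources by their keys at $u$, and let $\theta_1,\theta_2,\ldots\in[1/N,1]$ be their rates in this order. The $j$-th source can be a record only if it is the earliest of the first $j$. So the expected number of records at $u$ is at most
$$\sum_j\frac{\theta_j}{\theta_1+\dots+\theta_j}\le1+\log\frac{\sum_j\theta_j}{\theta_1}\le1+2\log N.$$
Summing over $u$ proves the lemma. ∎

*Remark 4.* Our bounds exclude the construction of the graph. The constants in (1) are not optimized, and we make no claim about running times in practice.

### 4.1 Notes on exact computation

We now turn to question (i), and to the term $\Omega_k(f)$ in (7). The orthogonal vectors problem asks whether two lists of $q$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The *orthogonal vectors hypothesis*, in its moderate-dimension form (see Abboud et al., 2018), states that for no $\gamma>0$ does a bounded-error algorithm solve it in time $q^{2-\gamma}\operatorname{poly}(D)$. To our knowledge it remains open. We do not assume the exponential time hypothesis, whose refutation has been announced (OpenAI, 2026), or its strong form. The reduction below is unconditional, and adapts the diameter construction of Roditty and Vassilevska Williams (2013).

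**Theorem 3.** *Suppose that a randomized regressor, not necessarily linear, satisfies*
$$\mathbb E\|\hat f-f\|^2\le C\,\|P_kf-f\|^2+\frac{\Omega_k(f)}{10k} \tag{11}$$
*for some finite $C$, for every graph and every $f$, when $\sigma=0$. Then one call to it, with $k=q$ and $O(qD)$ edges of weight 1 or 2, solves orthogonal vectors with error probability at most $1/10$. The reduction takes time $O(qD)$.*

*Proof.* Let the lists be $\mathcal A$ and $\mathcal B$. Delete the coordinates on which all of $\mathcal B$ vanishes. We may assume that the first vectors of the two lists are not orthogonal. This makes the following graph connected.

Create a vertex for each vector and each coordinate, two hubs $h$ and $h'$, and $k$ *reserve* vertices. Use edges of weight 1 to join each vector to its nonzero coordinates, $h$ to all of $\mathcal B$, and $h'$ to all reserve vertices. Use edges of weight 2 to join $h'$ to all of $\mathcal A$. The labels are the vertices of $\mathcal B$, with response 0, and the reserve vertices, with response 1.

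From $\alpha\in\mathcal A$, a vector of $\mathcal B$ is at distance 2 if it is not orthogonal to $\alpha$, and at distance at least 4 otherwise. The reserve vertices are at distance 3. Hence $(P_ky)(\alpha)$ equals the fraction $p_\alpha$ of $\mathcal B$ that is orthogonal to $\alpha$.

From $h$, from $\mathcal B$ and from the coordinates, all of $\mathcal B$ is within distance 3 and the reserve vertices are at distance at least 4. From $h'$ and from the reserve vertices, all reserve vertices are within distance 2 and $\mathcal B$ is at distance at least 4. So $y$ is constant on $\mathrm{kNN}(v)$ for every $v\notin\mathcal A$, and $f:=P_ky$ agrees with $y$ on the labels.

Thus $y$ is a noiseless observation of $f$, and $P_kf=f$. Each $p_\alpha$ is either zero or at least $1/k$, so
$$\Omega_k(f)=\frac1N\sum_\alpha p_\alpha(1-p_\alpha)\le\frac kN\sum_\alpha p_\alpha^2 .$$

We report an orthogonal pair if and only if $\hat f$ is nonzero somewhere on $\mathcal A$. If there is no such pair, the right side of (11) is zero, and the answer is correct almost surely. If there is one, a wrong answer incurs a loss of at least $\frac1N\sum_\alpha p_\alpha^2>0$. By (11) and Markov's inequality, this has probability at most $1/10$. ∎

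Under the hypothesis, Theorem 3 has two consequences for every $\gamma>0$.

- No algorithm with running time $k^{1-\gamma}|E|^{1+o(1)}$ computes geodesic kNN, or even matches its risk within a constant factor on all instances. So the $O(k\Lambda)$ algorithm is essentially optimal even if only the averages are wanted, and the additive term in (7) cannot be dropped.
- The guarantee (7) cannot be achieved in time $\epsilon^{-1+\gamma}|E|^{1+o(1)}$. To see this, take $\epsilon=1/(10k)$; failure of the preprocessing adds only $N^{-3}$ to the error probability.

The optimal exponent of $1/\epsilon$ therefore lies between 1 and 2. We have not determined it.

## 5 Applications

### 5.1 Regression on an unknown manifold

We return to the setting of Moscovich et al. (2017). Let $\mathcal M$ be a compact manifold of dimension $d$, with geodesic distance $d_{\mathcal M}$ and finite diameter $\Delta$. Let $\mu$ be a probability measure whose open geodesic balls satisfy $\mu(B_x(r))\ge Qr^d$ for all $x\in\mathcal M$ and $r\le R$. The vertices are $N$ independent draws from $\mu$, and the first $n$ are labeled. The noise is independent of the vertices.

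Let $A$ be the event that the graph built on these points satisfies
$$\tfrac12d_{\mathcal M}\le d_G\le2d_{\mathcal M}\quad\text{for all pairs of vertices}.$$
We assume that $\Pr[A^c]\le N^{-3}$. For the manifolds and graphs considered by Moscovich et al., this holds once $N$ is large, by the results of Bernstein et al. (2000). If the graph is disconnected, our regressor outputs the mean of all the responses.

**Theorem 4.** *Let $\sigma>0$, $\epsilon\in(0,1]$ and $k=\lceil n^{2/(2+d)}\rceil$. For every $L$-Lipschitz function $f$ on $\mathcal M$, the regressor of Theorem 1 satisfies*
$$\mathbb E\|\hat f-f\|^2\le\Big(1+C\sqrt\epsilon+\frac CN\Big)\mathbb E\|P_ky-f\|^2\qquad\text{and}\qquad \mathbb E\|\hat f-f\|^2\le Cn^{-\frac2{2+d}}.$$
*The expectations are over all sources of randomness, and $C$ depends only on $L,\sigma,d,Q,R$ and $\Delta$.*

*Proof.* Let
$$Z:=\operatorname{avg}_v\frac1k\sum_{s\in\mathrm{kNN}(v)}\big(f(s)-f(v)\big)^2=\|P_kf-f\|^2+\Omega_k(f).$$
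Let $R_v$ be the $k$-th smallest manifold distance from $v$ to a label. On $A$, every $s\in\mathrm{kNN}(v)$ has $d_{\mathcal M}(v,s)\le4R_v$. Hence $Z\le16L^2\operatorname{avg}_vR_v^2$ on $A$.

With $Q'=Q\min\{1,R/\Delta\}^d$, we have $\mu(B_x(r))\ge Q'r^d$ for all $r\le\Delta$. Given the position of $v$, the mass $\mu(B_v(R_v))$ is stochastically dominated by the $k$-th smallest of $n$ independent uniform variables, $U_{(k)}$. This also holds when $v$ is labeled, since one of the distances is then zero. Using $\mathbb EU_{(k)}^2\le(2k/n)^2$, Jensen's inequality and the choice of $k$,
$$\mathbb ER_v^2\le\Big(\frac{2k}{Q'n}\Big)^{2/d}\le\frac Ck .$$
Therefore $\mathbb E[Z\mathbf 1_A]\le C/k$.

If $A$ holds and the preprocessing succeeds, expanding the square in (7) gives
$$\mathcal R(W)\le\mathcal R(P_k)+2\sqrt\epsilon\,Z+\epsilon\sigma^2/k .$$
The remaining event has probability at most $2N^{-3}$. For every outcome, the rows of $W$ sum to one and have norm at most 2, because $\bar B$ is a contraction that annihilates constants. So the conditional risk never exceeds $4nL^2\Delta^2+4\sigma^2$. Altogether,
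$$\mathbb E\|\hat f-f\|^2\le\mathbb E[\mathcal R(P_k)\mathbf 1_A]+\frac Ck\Big(\sqrt\epsilon+\frac1N\Big).$$
Finally, $\sigma^2/(2k)\le\mathbb E[\mathcal R(P_k)\mathbf 1_A]\le\mathbb E[Z\mathbf 1_A]+\sigma^2/k$. The lower bound gives the first claim and the upper bound gives the second. ∎

With $\epsilon=1/\log N$, the risk is at most $1+o(1)$ times that of geodesic kNN as $N\to\infty$, uniformly in $n$ and over all $L$-Lipschitz functions. The running time is $O(\Lambda\log^5N\log\log N)$, in place of $O(n^{2/(2+d)}\Lambda)$. Note that Theorem 4 concerns the risk averaged over the $N$ points, whereas Moscovich et al. bound the risk at a fixed point.

### 5.2 Geodesic Nadaraya–Watson regression

The framework of Moscovich et al. also allows Nadaraya–Watson regression with graph distances. With the box kernel, this is the ball system with $i_v=n$ and bandwidths $r_v$, which may vary arbitrarily between vertices as long as each ball contains a label. The thresholds are now known, so Theorem 2 applies directly.

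If $f$ is $L$-Lipschitz with respect to $d_G$, then $\Omega(f)\le L^2\operatorname{avg}_vr_v^2$. After a successful preprocessing,
$$\mathcal R(W)\le\Big(\|Pf-f\|+L\sqrt{\epsilon\operatorname{avg}_vr_v^2}\Big)^2+(1+\delta)\,\sigma^2\operatorname{avg}_v\frac1{k_v}.$$
The time is $\tilde O(|E|/(\epsilon\delta))$, however many labels the balls contain.

## Supplementary Material

### A Auxiliary lemma

**Lemma A.1.** *Step 0 fails with probability at most $N^{-3}/2$. For any ball system, so do Steps 1–2.*

*Proof.* Consider Step 0 at a vertex $v$. Let $Y$ count the sampled labels among its $k$ nearest, and let $Y'$ count those among its $\lfloor(1-2\eta)k\rfloor$ nearest. Both are binomial, with
$$\mathbb EY=\frac{t_0}{1-\eta}\ge(1+\eta)t_0,\qquad \mathbb EY'\le\frac{1-2\eta}{1-\eta}\,t_0\le(1-\eta)t_0 .$$
By Chernoff's bounds, each of the events $Y<t_0$ and $Y'\ge t_0$ has probability at most $e^{-\eta^2t_0/4}\le1/(4N^4)$. If neither occurs, then $i_v$ exists and (3) holds at $v$. A union bound over $v$ proves the first claim.

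For Steps 1–2, the winning time at $v$ in a forward race is $\mathrm{Exp}(k_v)$. Given the rates, the winning time at $s$ in a backward race is $\mathrm{Exp}(\ell_s)$. The mean of $t_1$ independent $\mathrm{Exp}(1)$ variables lies outside $[1/2,2]$ with probability at most
$$e^{-t_1(\log2-1/2)}+e^{-t_1(1-\log2)}\le2e^{-t_1/6}\le\frac1{4N^4}.$$
There are at most $2N$ estimates, so with probability at least $1-N^{-3}/2$ all are correct within a factor of two. Clipping preserves this, since $1/k_v\in[1/N,1]$ and $\ell_s\in[1/N,N]$. Rounding the levels down loses at most another factor of two, which gives (4). ∎
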